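# HOW SLOW CAN LOCAL ORDER AVERAGING BE? A TIGHT BOUND FOR FIXED-RATE INDEPENDENT-SET POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A greedy policy with fixed vertex rates can build one independent set in many orders, and its policy-gradient score varies with the order. Shared Order Marginalization (SOM) averages over cyclic shifts. It is motivated by a star on which adjacent-pair averaging needs $\Theta(L^2)$ layers, where $L$ is the solution size. We determine how far this separation can go. For every graph and all fixed positive rates, $O(L^2/p)$ alternating pair layers halve the order variance of any function on a terminal set of probability $p$. This is optimal up to a constant for even $L$ and integers $1/p$ from $16$ to $(L/2-1)^{L/2-3}$. On a subdivided star with unequal rates, one cyclic average makes a score coordinate exact on a terminal set where pair layers need depth $\Omega(L^2/(p\log^3(1/p)))$. Here $p$ ranges from order $e^{-L}$ to a small constant. Cyclic averaging has a limit too. On certain unit-rate $n$-vertex graphs of large constant degree, $e^{\Omega(n)}$ cyclic and local layers leave a constant fraction of the order variance under the policy's own sampling law.

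## 1 INTRODUCTION

Neural solvers for maximum weight independent set often predict one rate per vertex and then sample compatible vertices until none remain. The reward depends on the resulting set, while the score used for training also depends on the construction order. Conditional averaging over orders keeps the expected gradient and lowers its variance (Kool et al., 2020).

Anonymous (2027) compares two such averages. A local layer averages over swaps of adjacent vertices, and SOM also averages over cyclic shifts. Their Theorem 3.2 shows that, on the unit-rate star, one cyclic average removes a score component that takes $\Theta(L^2)$ local layers to suppress. They give no convergence rate for other graphs or rates.

The obstacle is that the odds of a swap depend on all vertices still available, including those never selected. Known bounds for biased adjacent transpositions assume that the odds depend only on the two items (Greaves & Zhu, 2026). In our setting, even three selected vertices can require arbitrarily many layers.

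We show that one additional quantity controls the worst case: the probability $p$ of the terminal set. Represent the policy by independent exponential clocks. The event of returning a given set is then monotone in every clock, so resampling clocks within that event relaxes in time $O(1/p)$. We transfer this bound to adjacent swaps at a cost of $O(L^2)$, whatever the rates. The star therefore has the worst depth, up to a constant, among terminal sets with probability bounded below.

Three constructions complete the analysis. The first attains $L^2/p$ on every terminal set of a graph. The second enlarges the local–cyclic separation from quadratic to exponential, on a tree and within logarithmic factors of the upper bound. The third shows that repeating SOM does not remove order noise in subexponential depth on typical samples, even with unit rates and bounded degree. All results are unconditional. They count exact averaging layers and do not restrict other kinds of estimator.

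## 2 PRELIMINARY AND CHALLENGE

### 2.1 Orders, scores, and layers

Let $G=(V,E)$ have $n$ vertices with fixed rates $\lambda_v=e^{z_v}>0$. At step $k$, the policy selects an available vertex $y_k$ with probability $\lambda_{y_k}/Z_k$, where $Z_k$ is the total available rate. It then deletes $y_k$ and its neighbors. The complete order $Y=(y_1,\dots,y_L)$ determines a maximal independent set $S(Y)$.

The score is $s(Y)=\nabla_z\log\Pr(Y)$. For a direction $u\in\mathbb R^V$, it is a sum of martingale differences:

$$\langle u,s\rangle=\sum_{k}\big(u_{y_k}-\mathbb E[u_{y_k}\mid y_1,\dots,y_{k-1}]\big),\qquad\text{so}\qquad \mathbb E\langle u,s\rangle^2\le\mathbb E\sum_k u_{y_k}^2. \tag{1}$$

Write $s_S=\mathbb E[s\mid S]$, and let $\mathcal V_{\rm raw}=\mathbb E\|s-s_S\|^2$ be the order variance.

Fix a terminal set $S$, with $L=|S|$ and $p=\Pr(S(Y)=S)$. The conditional law of the order is

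$$\pi(Y)=\frac{\Lambda}{p\,Z_1\cdots Z_L},\qquad \Lambda=\prod_{v\in S}\lambda_v. \tag{2}$$

Let $P_k$ be conditional expectation under $\pi$ given all positions except $k$ and $k+1$. A swap at these positions changes only the factor $Z_{k+1}$. Hence the projections $P_j$ and $P_k$ commute when $|j-k|\ge2$. Their Dirichlet form is

$$\mathcal E(f)=\sum_{k=1}^{L-1}\|f-P_kf\|_\pi^2=\sum_{\{Y,Y'\}}c(Y,Y')\big(f(Y)-f(Y')\big)^2,\qquad c(Y,Y')=\frac{\pi(Y)\pi(Y')}{\pi(Y)+\pi(Y')}, \tag{3}$$

where $Y$ and $Y'$ differ by one adjacent swap. Note that $c(Y,Y')\le\min(\pi(Y),\pi(Y'))$.

We use three kinds of layer.

- A **pair layer** is a product of the $P_k$ over disjoint pairs of positions. *Alternating* layers use all odd $k$ and all even $k$ in turn.
- A **block layer** of width $w$ averages over the orders within disjoint blocks of at most $w$ consecutive positions.
- A **cyclic layer** is SOM's conditional expectation. For even $L$, it averages over flips of the pairs $(1,2),(3,4),\dots$ and over rotations of these pairs. For odd $L$, it averages over all rotations. It may also include reflection.

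A schedule of layers may depend on $G$, $\lambda$ and $S$. We write $f^{(t)}$ for the result of applying its first $t$ layers to $f$.

### 2.2 Same solution, distant orders

Take a path $a$–$u$–$c$ and an isolated vertex $b$, with $\lambda_a=\lambda_c=1$, $\lambda_b=x$ and $\lambda_u=x^2$. On the terminal set $\{a,b,c\}$,

$$\pi(abc):\pi(acb):\pi(bac)=\frac1{x+1}:\frac1{x(x+1)}:\frac1{x^2+2},$$

and the law is symmetric in $a$ and $c$. The orders $abc$ and $cba$ thus carry all but $O(1/x)$ of the mass. The indicator that $a$ precedes $c$ has variance $1/4$ and Dirichlet form $O(1/x)$. No depth bound can depend on $L$ alone.

This terminal set is also rare when $x$ is large. The next section shows that every such bottleneck forces $p$ to be small.

## 3 METHOD

### 3.1 A bound for all graphs and rates

**Theorem 3.1 (Universal local depth).** *For every finite graph, all fixed positive rates, every terminal set and every real function $f$ of its orders,*

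$$\operatorname{Var}_\pi f\le\frac{16L^2}{p}\,\mathcal E(f). \tag{4}$$

*After $t\ge1$ alternating pair layers,*

$$\operatorname{Var}_\pi f^{(t)}\le\Big(1+\frac{p}{64L^2}\Big)^{-(t-1)}\operatorname{Var}_\pi f. \tag{5}$$

*In both bounds, $p$ may be replaced by the minimum, over connected components $H$, of the probability that the policy on $H$ returns $S\cap H$.*

For an edgeless graph, $p=1$ and $\pi$ is the Plackett–Luce law. Its random-scan adjacent heat-bath chain therefore has spectral gap at least $1/(16L^3)$ for all weights. The leaf terminal of a star has this same law, so no choice of rates makes the star slower than quadratic.

The theorem also bounds the residual under the policy's own law. We have $\|s\|\le2n$, there are at most $2^n$ terminal sets, and $p(1+p/(64n^2))^{-(t-1)}\le64n^2/(t-1)$. Thus alternating layers satisfy

$$\mathbb E\|s^{(t)}-s_S\|^2\le\frac{256\,n^42^n}{t-1}\qquad(t\ge2). \tag{6}$$

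Fixed rates are essential. With decision-dependent rates on three isolated vertices, a policy can put almost all its mass equally on $abc$ and $cba$. Then $p=1$, but the depth is unbounded.

### 3.2 From monotone clocks to adjacent swaps

Give each vertex an independent exponential clock $T_v$ of rate $\lambda_v$. Scan the vertices by increasing clock, accepting each one that has no accepted neighbor. By memorylessness, this reproduces the policy. The output is $S$ exactly on the event

$$\Omega=\Big\{T_u>\min_{v\in N(u)\cap S}T_v\ \text{ for all }u\notin S\Big\}. \tag{7}$$

This event is preserved by lowering selected clocks and raising unselected clocks. Call $A\subseteq[0,1]^n$ a *down-set* if it is closed under lowering coordinates. The first lemma extends the hypercube inequality of Fei & Ferreira Pinto (2025) to resampling of continuous coordinates.

**Lemma 3.2 (Monotone conditioning).** *Let $A\subseteq[0,1]^n$ be a down-set of volume $p>0$, and let $\nu$ be uniform on $A$. If $f$ is bounded and almost everywhere continuous, then*

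$$\operatorname{Var}_\nu f\le\frac4p\sum_{i}\mathbb E_\nu\operatorname{Var}_\nu(f\mid x_{-i}).$$

Resampling one clock can move a vertex across the whole order. The second lemma charges this move to adjacent swaps, with no dependence on the rates or on $p$.

**Lemma 3.3 (Clock-to-swap comparison).** *Let $\nu$ be the law of the clocks given $\Omega$. For every function $f$ of the order of $S$,*

$$\sum_{a\in V}\mathbb E_\nu\operatorname{Var}_\nu(f\mid T_{-a})\le4(L-1)^2\,\mathcal E(f).$$

Appendices B.1–B.3 prove both lemmas and the theorem.

## 4 CONSTRUCTIONS

Each lower bound concerns the actual score of the policy. The symbols $c$ and $\ell_0$ denote positive absolute constants.

### 4.1 The depth $L^2/p$ is attained

Take $2M$ unit-rate vertices $(x,\pm)$, for $x\in\{1,\dots,M\}$, and join two of them whenever their first coordinates differ. Add $N$ isolated *fast* vertices of rate $M/2$ and $N$ isolated *slow* vertices of rate $2M/N^2$. There are $M$ terminal sets, each with $L=2N+2$ and $p=1/M$.

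Let $u$ equal $\pm1$ on $(x,\pm)$ and zero elsewhere, and put $\sigma=\langle u,s\rangle$.

**Theorem 4.1 (Tightness on every terminal set).** *Let $M,N$ be positive integers with $16\le M\le N^{N-2}$. On every terminal set of this graph, every schedule of $t\le cL^2/p$ pair layers satisfies*

$$\operatorname{Var}_\pi\sigma^{(t)}\ge\tfrac1{16}\operatorname{Var}_\pi\sigma>0.$$

The isolated vertices separate the two selected twins, which must meet before they can exchange places. Appendix B.4 gives the proof.

### 4.2 An exponential local–cyclic separation

Subdivide every edge of a star with $N$ leaves, where $N$ is odd. For a parameter $\ell$, give the leaves rate $\theta=e^{-\ell/N}$, the middle vertices rate $1-\theta$, and the hub $a$ rate $\alpha=\ell e^{-\ell}$. Let $S$ consist of the hub and the leaves, so $L=N+1$.

**Theorem 4.2 (Nearly optimal separation).** *For $\ell_0\le\ell\le N$, this terminal set has $e^{-\ell}\le p\le14e^{-\ell}$. One cyclic layer maps the hub score $s_a$ to $\mathbb E[s_a\mid S]$. In contrast, every schedule of*

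$$t\le\frac{cL^2}{p\log^3(1/p)}$$

*pair layers satisfies $\operatorname{Var}_\pi s_a^{(t)}\ge c\operatorname{Var}_\pi s_a>0$.*

At $\ell=N$, one cyclic average replaces $\Omega(e^L/L)$ pair layers on a tree with $2L-1$ vertices. By Theorem 3.1, no example with the same $L$ and $p$ can exceed the displayed depth by more than a factor $O(\log^3(1/p))$. Appendix B.5 gives the proof.

### 4.3 Typical solutions at bounded degree

The first construction has at least $1/p$ vertices, and the second conditions on a rare set when $\ell$ is large. Both use unequal rates. Exponential depth also occurs without these features, and cyclic layers do not prevent it.

**Theorem 4.3 (Exponential depth under the sampling law).** *There are constants $\Delta$ and $c>0$, and infinitely many graphs of maximum degree at most $\Delta$, with the following property at unit rates. Every schedule of $t\le e^{cn}$ layers, each either cyclic or a block layer of width at most $cn$, satisfies*

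$$\mathbb E\|s^{(t)}-s_S\|^2\ge c\,\mathcal V_{\rm raw},\qquad \mathcal V_{\rm raw}=\Theta(n).$$

*For a fixed actor whose log rates are linear in its parameters, at least $30\%$ of the order variance of the parameter score remains.*

The expectation includes the random terminal set. Equation (6) shows that the exponent $\Theta(n)$ is optimal. The degree $\Delta$ is very large, and we have not tried to reduce it.

The construction hides signs in the order and lets the terminal set reveal only sparse parity checks of them. Appendix B.6 gives the details.

## 5 CONCLUSION

In the range of Theorem 4.1, the worst-case depth of pair averaging for fixed-rate policies is $\Theta(L^2/p)$. The star represents the case of a likely terminal set. On rarer sets, a cyclic average can save almost the entire depth for one score coordinate. On some bounded-degree graphs, local and cyclic layers together still need exponential depth. It remains open whether the logarithms in Theorem 4.2 are necessary, and how small the degree in Theorem 4.3 can be.

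## A RELATED WORK

### A.1 Order averaging and adjacent transpositions

Pair layers, cyclic layers and the star separation are from Anonymous (2027). The star has a uniform conditional law, whose adjacent-swap dynamics are classical (Wilson, 2004).

Greaves & Zhu (2026) resolve Fill's gap conjecture: among regular biased adjacent-transposition chains, the uniform chain has the smallest gap. Their swap probabilities depend only on the two labels. This fails for (2), even on an edgeless graph with unequal rates. Theorem 3.1 covers that case and every graph-conditioned law, but does not give a sharp constant.

The characterization (7) is elementary and appears, for example, in Fairfax-Ball (2026).

### A.2 Monotone censoring

Ding & Mossel (2014) introduced random walks censored to monotone subsets of the hypercube. Fei & Ferreira Pinto (2025) proved a Poincaré inequality with constant $O(1/p)$ for sets of density $p$. Chang et al. (2025) gave an inductive proof, and Chen & Peres (2026) use the inequality to study the mixing time.

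Our Lemma 3.2 follows the strategy of Fei & Ferreira Pinto and uses their covariance inequality. Its first step adapts the directed heat-flow idea of Ferreira Pinto (2024) to isotonic projections. Lemma 3.3 is the new step that carries such an inequality to permutations.

### A.3 Projections and parity checks

The passage from (4) to (5) is the detectability-lemma argument of Anshu et al. (2016). Lemma B.1 uses the noncommutative union bound of Sen (2012). We include both short arguments.

Sparse parity checks are a familiar source of separated clusters and slow dynamics (Sipser & Spielman, 1996; Montanari & Semerjian, 2006). Theorem 4.3 realizes them in the order posterior of a typical greedy output.

## B PROOFS

### B.1 Monotone conditioning

We use Theorem 2.2 of Fei & Ferreira Pinto (2025). It states that if square-integrable variables $X,X'$ satisfy

$$\Pr(X\ge a,X'\ge b)\ge p\Pr(X\ge a)\Pr(X'\ge b)\quad\text{for all }a,b,$$

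then

$$\operatorname{Cov}(X,X')\ge-\sqrt{(1-p)\operatorname{Var}X\operatorname{Var}X'}. \tag{8}$$

It is stated there for $0\le p<1$, and the case $p=1$ follows by a limit.

*Proof of Lemma 3.2.* We first work on a finite grid with uniform measure $\mu$.

**Distance to monotone functions.** Let $\mathcal K_i$ be the cone of functions nonincreasing in coordinate $i$, and let $\Gamma_i$ be the nearest-point map onto it in $L^2(\mu)$. Put

$$r_i(g)=g-\Gamma_ig,\qquad \Phi(g)=\Big(\sum_i\|r_i(g)\|^2\Big)^{1/2}.$$

We claim that every $F$ satisfies

$$\operatorname{dist}\Big(F,\bigcap_i\mathcal K_i\Big)\le\Phi(F). \tag{9}$$

On each line in direction $i$, the isotonic regression formula gives $\Gamma_ig(x)=\min_{a\le x}\max_{b\ge x}\operatorname{avg}_{[a,b]}g$. So $\Gamma_i$ preserves pointwise order, and hence maps each $\mathcal K_j$ into itself. It is also nonexpansive. Therefore

$$\|r_j(\Gamma_ig)\|\le\|\Gamma_ig-\Gamma_i\Gamma_jg\|\le\|r_j(g)\|.$$

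The convex function $\|r_j\|^2$ has gradient $2r_j$, and we have just shown that the step $-r_i(g)$ does not increase it. Thus $\langle r_i(g),r_j(g)\rangle\ge0$. It follows that $\|\nabla\Phi\|=\|\sum_ir_i\|/\Phi\ge1$ wherever $\Phi>0$.

For $0<\eta<1$, a minimizer $g$ of $\Phi(g)+\eta\|g-F\|$ must consequently have $\Phi(g)=0$. Comparing its value with that of $F$ gives $\eta\|g-F\|\le\Phi(F)$. Letting $\eta\to1$ proves (9).

**Two approximations.** Let $D=\sum_i\mathbb E_\nu\operatorname{Var}_\nu(f\mid x_{-i})$. Extend $f$ to $F$ by the value $\min_Af$ outside $A$. Each line meets $A$ in an initial segment, and replacing $f$ by its mean on that segment makes $F$ nonincreasing on the line. Hence $\Phi(F)^2\le pD$.

By (9), some nonincreasing $g$ satisfies $\|f-g\|_\nu^2\le D$. Applying this to $-f$ gives a nondecreasing $h$ with $\|f-h\|_\nu^2\le D$.

**The approximations cannot agree.** For down-sets $B,C\subseteq A$, Harris's inequality $\mu(B\cap C)\ge\mu(B)\mu(C)$ gives $\nu(B\cap C)\ge p\,\nu(B)\nu(C)$. So (8) applies to $g$ and $-h$.

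Center $f,g,h$ under $\nu$, which does not increase their distances. With $\vartheta=\sqrt{1-p}$, we get $\langle g,h\rangle\le\frac\vartheta2(\|g\|^2+\|h\|^2)$. For $a=(g+h)/2$ and $b=(g-h)/2$, this says $(1-\vartheta)\|a\|^2\le(1+\vartheta)\|b\|^2$. The parallelogram law then gives

$$D\ge\|f-a\|^2+\|b\|^2\ge\|f-a\|^2+\frac{1-\vartheta}{1+\vartheta}\|a\|^2\ge\frac{1-\vartheta}{2}\|f\|^2\ge\frac p4\|f\|^2.$$

**The continuous cube.** Apply the grid inequality to the values of $\mathbf 1_A$ and $f$ at the cell midpoints of finer and finer grids. The boundary of a down-set is null, so the resulting step functions converge boundedly almost everywhere. Each line contributes $\int\mathbf 1_Af^2-(\int\mathbf 1_Af)^2/\int\mathbf 1_A$, which is at most $\|f\|_\infty^2\int\mathbf 1_A$. Both sides therefore converge by dominated convergence. □

### B.2 The clock-to-swap comparison

*Proof of Lemma 3.3.* Unselected clocks contribute zero, because $f$ depends only on the selected clocks.

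Suppose the selected clocks take values $0=t_0<t_1<\dots<t_L$ in the order $Y$. Integrating out the other clocks over $\Omega$ gives the subprobability density

$$\varphi(T_S)=\Lambda\exp\Big(-\sum_{j=1}^LZ_j(Y)(t_j-t_{j-1})\Big). \tag{10}$$

Indeed, each vertex contributes its rate times its deletion time to the exponent. The formula remains valid when two clocks coincide.

Fix $a\in S$ and all clocks other than $T_a$. If the section of $\Omega$ is nonempty, it is an interval $(0,T^*)$, possibly with $T^*=\infty$. Its probability is $\omega=1-e^{-\lambda_aT^*}$. For $x<T^*$, the conditional distribution function $F$ of $T_a$ satisfies

$$\omega F(x)\le\lambda_ax,\qquad 1-F(x)\le e^{-\lambda_ax}.$$

As a function of $T_a$, the value of $f$ is a constant plus $\sum_{b\in S\setminus a}\delta_{ab}\mathbf 1\{T_a>T_b\}$. The jumps $\delta_{ab}$ depend only on the order of $S\setminus a$. By Cauchy–Schwarz,

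$$\omega\operatorname{Var}_\nu(f\mid T_{-a})\le(L-1)\sum_{b:\,T_b<T^*}\delta_{ab}^2\,T_b\,\lambda_ae^{-\lambda_aT_b}.$$

The condition $T_b<T^*$ says that setting $T_a=T_b$ gives a point of $\Omega$. Averaging over the unconditioned law of $T_{-a}$ therefore yields

$$p\,\mathbb E_\nu\operatorname{Var}_\nu(f\mid T_{-a})\le(L-1)\sum_{b\in S\setminus a}\int\delta_{ab}^2\,T_b\,\varphi(T_S)\big|_{T_a=T_b}\,dT_{S\setminus a}. \tag{11}$$

Split each integral according to the order of $S\setminus a$. One piece corresponds to two orders $Y,Y'$ that swap $a$ and $b$ at positions $k,k+1$. On it, $\delta_{ab}^2=(f(Y)-f(Y'))^2$.

By (10), the remaining $L-1$ time gaps on this piece are independent exponentials with rates $Z_j$, $j\ne k+1$. The total mass is $\kappa=\Lambda/\prod_{j\ne k+1}Z_j$. Since the $Z_j$ decrease,

$$\int T_b\,\varphi=\kappa\sum_{j\le k}\frac1{Z_j}\le\frac{k\kappa}{Z_k}.$$

On the other hand, (2) and (3) give

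$$p\,c(Y,Y')=\frac{\kappa}{Z_{k+1}(Y)+Z_{k+1}(Y')}\ge\frac{\kappa}{2Z_k}.$$

The piece thus contributes at most $2(L-1)\,p\,c(Y,Y')(f(Y)-f(Y'))^2$ to the integral in (11). When we sum over $a$, every swap is counted twice. □

### B.3 The universal bound

*Proof of Theorem 3.1.* Use coordinates $x_v=1-e^{-\lambda_vT_v}$ for $v\in S$ and $x_u=e^{-\lambda_uT_u}$ for $u\notin S$. They are independent and uniform, and $\Omega$ becomes a down-set of volume $p$. A function of the order is bounded and almost everywhere continuous. Lemmas 3.2 and 3.3 now give (4).

If $G$ is disconnected, $\nu$ is a product over its components. Apply the Efron–Stein inequality across components, then Lemma 3.2 within each component, and finally Lemma 3.3. This gives the stated replacement for $p$.

For (5), let $h$ be the output of one alternating layer and $h'$ the output of the next. Apply the projections $P_j$ of the second layer one at a time, and let $d_j$ be the norm of the change made by $P_j$. Set $d_0=d_L=0$. By Pythagoras,

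$$\sum_jd_j^2=\operatorname{Var}h-\operatorname{Var}h'.$$

For $k$ in the second layer, $(I-P_k)h'=0$. For $k$ in the first layer, $(I-P_k)h=0$. A projection commuting with $P_k$ cannot increase the norm of this defect, and $P_{k\pm1}$ increases it by at most $d_{k\pm1}$. Hence $\|(I-P_k)h'\|\le d_{k-1}+d_{k+1}$, and

$$\frac{p}{16L^2}\operatorname{Var}h'\le\mathcal E(h')\le4(\operatorname{Var}h-\operatorname{Var}h').$$

Iterating proves (5). □

### B.4 The matching lower bound

**Lemma B.1 (Slow test functions).** *If $|g|\le1$, then every schedule of $t$ pair layers and every function $\sigma$ satisfy*

$$\sqrt{\operatorname{Var}_\pi\sigma^{(t)}}\ge|\operatorname{Cov}_\pi(\sigma,g)|-\sqrt{t\,\mathcal E(g)\operatorname{Var}_\pi\sigma}.$$

*Proof.* For a projection $\Pi$, the decomposition $g-\Pi h=(g-\Pi g)+\Pi(g-h)$ is orthogonal. By induction,

$$\|g-\Pi_1\cdots\Pi_jg\|^2\le\sum_{i\le j}\|g-\Pi_ig\|^2$$

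for any projections $\Pi_i$. Applied within one layer, this gives $\|g-\Pi g\|^2\le\mathcal E(g)$. Applied to the layers, it gives $\|g-\Pi_1\cdots\Pi_tg\|^2\le t\mathcal E(g)$.

Center $\sigma$. Then $\langle\sigma^{(t)},g\rangle=\langle\sigma,\Pi_1\cdots\Pi_tg\rangle$, and Cauchy–Schwarz finishes the proof. □

*Proof of Theorem 4.1.* By symmetry, the quantities below have the same law on every terminal set, so we compute without conditioning.

The first twin is selected after an exponential time of rate $2M$, with a uniform sign $\xi$. The second follows after an independent exponential time of rate one. Let $i$ and $j$ count the fast vertices after the first and second twin, respectively. Thus $0\le j\le i\le N$.

The rate $2M$ is four times a fast rate, so

$$\Pr(i)=\frac4{4+i}\prod_{k=i+1}^N\frac k{k+4}=\frac{\binom{i+3}3}{\binom{N+4}4}.$$

Consequently $\Pr(i=0)\le24/N^4$, and $\Pr(i)\le96i^3/N^4$ for $i\ge1$. For $j\ge1$, the second twin must beat $j$ fast vertices, so

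$$\Pr(j\mid i)\le\frac{2}{Mj}. \tag{12}$$

Define $g=\xi\psi$, where $\psi=1-(j/i)^2$ if $i\ge1$ and $\psi=1$ if $i=0$.

**Dirichlet form.** Only two kinds of swap change $g$.

The first swaps a twin with a fast vertex. It joins $(i,j)$ to $(i,j-1)$ or to $(i+1,j)$. The change is zero unless $j\ge1$, and is then at most $2j/i^2$. Charge the swap to its endpoint with counts $(i,j)$. Each order is charged at most twice. By (12), the total contribution is at most

$$8\,\mathbb E\Big[\frac{j^2}{i^4};\,j\ge1\Big]\le\frac{16}M\,\mathbb E[i^{-2};\,i\ge1]\le\frac{1536}{MN^2}.$$

The second swaps the twins. Then $i=j$, so $g$ changes only if $i=0$. The two orders have equal weight, and the total contribution is the probability that $i=0$ and the twins are consecutive.

All slow vertices precede the first twin with probability $\prod_{k\le N}k/(k+N^2)\le N^{-N}$. If a slow vertex remains, the second twin comes next with conditional probability at most $N^2/(2M)$. The contribution is therefore at most

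$$N^{-N}+\frac{24}{N^4}\cdot\frac{N^2}{2M}\le\frac{13}{MN^2}.$$

Altogether, $\mathcal E(g)\le1549/(MN^2)$.

**Correlation with the score.** Before the first twin is selected, the conditional means in (1) vanish. Hence $\sigma=\xi\tau$, where $\tau$ sums $1/Z_k$ over the steps after the first twin, up to and including the second.

These summands are the conditional probabilities of selecting the second twin, so $\mathbb E\tau=1$. Equation (1) gives $\mathbb E\tau^2\le2$. Exchanging all signs shows that $\mathbb E[\sigma\mid S]=0$. By (12), $\mathbb E(1-\psi)^2\le2/M$. Thus

$$\operatorname{Cov}(\sigma,g)=\mathbb E[\tau\psi]\ge1-\sqrt{4/M}\ge\tfrac12.$$

If $t\mathcal E(g)\le1/100$, Lemma B.1 bounds the ratio of standard deviations below by $1/(2\sqrt2)-1/10>1/4$. □

### B.5 The subdivided star

*Proof of Theorem 4.2.* Let $J$ count the leaves selected after the hub. While the hub and $i$ leaves remain, the available rate is $\alpha+i$. After the hub, only leaves remain. Therefore

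$$\Pr(S,J=j)=\theta^{N-j}b_j,\qquad b_j=\frac\alpha{\alpha+j}\prod_{i=j+1}^N\frac i{\alpha+i},\qquad\sum_{j=0}^Nb_j=1.$$

The hub score is $s_a=1-\tau$, where $\tau=\sum_{i=J}^N\alpha/(\alpha+i)$.

**The cyclic average.** Both the probability of an order and $s_a$ depend only on the hub's position. Every cyclic family places the hub in each position equally often. So the law of $J$ within each family equals its law given $S$, and one cyclic layer is exact.

**The terminal probability.** Put $\epsilon=e^{-\ell}=\theta^N$ and $w=\lceil N/\ell\rceil$. For $\ell\ge6$,

$$N/\ell\le w\le2N/\ell\le N/3,\qquad\theta^{-w}\le e^2,\qquad1-\theta\ge\ell/(2N).$$

Clearly $p\ge\epsilon$. The range $j\le w$ contributes at most $e^2\epsilon$. Using $b_j\le\alpha/j$ and a geometric sum, the range $w<j<N/2$ contributes at most $2\alpha e^{-\ell/2}\le2\epsilon$. The range $j\ge N/2$ contributes at most $4\alpha/\ell=4\epsilon$. Hence $p\le14\epsilon$.

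**The test function.** Let $g=\min\{1,(J-w)_+/w\}$. Charging each swap to its endpoint with larger $J$ gives

$$\mathcal E(g)\le\frac{\pi(w<J\le2w)}{w^2}\le\frac{e^4\alpha}{w^2}\le\frac{e^4\ell^3e^{-\ell}}{N^2}.$$

For each of the $w$ values $j>N-w$, we have $g=1$, $\theta^{N-j}\ge1/e$ and $b_j\ge\alpha/(4N)$. Therefore $\mathbb E_\pi g\ge1/160$.

The law $b$ describes the hub's position in a race against $N$ unit-rate items. Equation (1) for that race gives $\mathbb E_b\tau=1$ and $\mathbb E_b\tau^2\le2$. The density of $J$ under $\pi$ relative to $b$ is at least $1/14$ everywhere, and at most $e^2$ on $\{J\le w\}$. On $\{J>w\}$, we have $\tau\le\alpha\log\ell$. It follows that $\operatorname{Var}_\pi s_a\le16$ and

$$\operatorname{Cov}_\pi(s_a,g)=\mathbb E_\pi\tau\,\mathbb E_\pi g-\mathbb E_\pi[\tau g]\ge\frac1{14\cdot160}-\ell e^{-\ell}\log\ell.$$

For large $\ell_0$, this is at least a positive absolute constant. Lemma B.1 gives the result, since $\ell=\Theta(\log(1/p))$. □

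### B.6 Exponential depth on typical solutions

We use a standard expander fact (Sipser & Spielman, 1996; Richardson & Urbanke, 2008, Chapter 8). Fix $r=5005$. For some $\beta>0$ and infinitely many $N$, there is a simple bipartite graph between $N$ *sites* of degree $5$ and $m=N/1001$ *checks* of degree $r$, in which every set $U$ of at most $\beta N$ sites has at least $3|U|$ neighbors. Counting edges gives

$$\#\{\text{checks meeting }U\text{ exactly once}\}\ge|U|\qquad(|U|\le\beta N). \tag{13}$$

Identify a check with its set of sites. We choose a small constant $\gamma>0$, then a large prime $q$, and then large integers $R$ and $Q$, in that order. The constants in $O(\gamma N)$ do not depend on these choices, and $N$ is taken large last.

*Proof of Theorem 4.3.*

**The graph.** Each site $i$ has two *sides*, $(i,+)$ and $(i,-)$. For each check $e$, each $X\in\{\pm1\}^e$ and each $i\in e$, create a *slot* $(e,X,i)$. It is shared by the check $e$ and the side $(i,X_i)$, and it takes a label in $\mathbb F_q$.

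The *pattern* of a labeling of the slots of $e$ is

$$\chi_e=\Big\{X:\ \text{the labels of the slots }(e,X,i),\ i\in e,\text{ sum to zero}\Big\}.$$

Call the labeling *valid with value* $o\in\{\pm1\}$ if $\chi_e=\{X:\prod_{i\in e}X_i=-o\}$. Define $G$ as follows.

- Each side is a clique, with one vertex for each labeling of its slots and each *tag* in $\{1,\dots,Q\}$.
- Each check is a clique, with $R$ vertices for each valid labeling of its slots.
- A side vertex and a check vertex are adjacent if they disagree on a shared slot.
- Vertices in opposite sides of a site are adjacent if their tags differ.

The degree is bounded and $n=\Theta(N)$. Each slot or tag of a side is constrained by only one other clique, so a side remains available until it is selected. Every run therefore selects a *first* and a *second* vertex at each site, and $2N\le L\le2N+m$. The terminal set labels all slots. It contains a vertex of a check exactly when that check's labeling is valid.

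Let $\xi_i\in\{\pm1\}$ be the side of the first vertex at site $i$. Before that vertex is selected, call the site *untouched*. Its two sides then have equally many available vertices, since a selected check fixes equally many slots of each. So each sign is a fair coin given the past, and $\xi$ is uniform on $\{\pm1\}^N$.

Let $u_i$ equal $\pm1$ on side $(i,\pm)$ and zero elsewhere. Put $\sigma_i=\langle u_i,s\rangle$. The vector $\sigma$ is the parameter score, at zero, of the actor $z=\sum_i\theta_iu_i$. The martingale (1) equals $\xi_i$ when site $i$ is first touched, and its later increments are orthogonal to $\xi_i$. Hence

$$\mathbb E\langle\sigma,\xi\rangle=N,\qquad\mathbb E\|\sigma\|^2\le2N. \tag{14}$$

**Errors are rare.** Call a step an *error* if it selects any of the following:

1. a check vertex, while one of that check's sites is untouched;
2. a second vertex, while a check containing its site is available;
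3. the first vertex of the last untouched site of an unselected check $e$, with the labels of the slots $(e,\xi|_e,\cdot)$ summing to zero;
4. a check vertex while at least $\gamma N$ sites are untouched, or a second vertex while at least $\gamma N$ checks are available.

Put $B=q^{r2^r}$. An untouched site has at least $Q$ available vertices, and a touched site has at most $B$. An available check has between $R$ and $RB$. In case 3, the new label is uniform because $e$ is unselected. Given any history, the four cases therefore have probabilities at most

$$\frac{5RB}Q,\qquad\frac{rB}R,\qquad\frac5q,\qquad\frac{RB}{\gamma Q}+\frac B{\gamma R}.$$

Choose $q,R,Q$ so that their sum is at most $\gamma/6$. The number of errors is then stochastically dominated by $\mathrm{Bin}(3N,\gamma/6)$. Call an order *good* if it has at most $\gamma N$ errors. A Chernoff bound gives

$$\Pr(Y\text{ is not good})\le e^{-\gamma N/6}. \tag{15}$$

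**Clean checks record parity.** A check is *clean* if no error selects one of its vertices or a vertex of one of its sites. A good order has at most $5\gamma N$ unclean checks.

Let $e$ be clean, and consider a time when neither $e$ nor any second vertex of its sites has been selected. Every $X$ then has an unfixed slot, except possibly $X=\xi|_e$, whose sum is nonzero by case 3. The fixed labels extend to a valid labeling, so $e$ is available.

By cases 1 and 2, $e$ is therefore selected after all first vertices of its sites and before all their second vertices. Since $\xi|_e\notin\chi_e$, its value is $\prod_{i\in e}\xi_i$. This value is determined by $S$.

**The terminal set reveals few signs.** For each $(e,X)$, the maps $a_i\mapsto ka_i+b_i$, with $k\ne0$ and $\sum_ib_i=0$, act transitively on label vectors with zero sum. They also act transitively on those with nonzero sum. These maps, together with permutations of tags and copies, give automorphisms of $G$ that preserve every clique. So any two terminal sets with the same patterns $\chi=(\chi_e)$ are related by such an automorphism. The law of $\xi$ given $S$ thus depends only on $\chi$.

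Two bits per check specify its value or declare it invalid, and $2^r$ further bits describe an invalid pattern. Invalid checks are unclean, so their expected number is at most $3\gamma N$. For small $\gamma$, the entropy of $\chi$ is therefore at most $3m$ bits.

The signs are independent, so Pinsker's inequality gives, with information in nats,

$$\mathbb E\big\|\mathbb E[\xi\mid S]\big\|^2\le2\sum_iI(\xi_i;S)\le2I(\xi;\chi)\le5m. \tag{16}$$

**Moves between good orders change few signs.** Resampling one block of width at most $\gamma N$ changes at most $\gamma N$ signs. To treat cyclic moves, we first locate the check vertices in a good order.

By case 4, a check vertex among the first $N-\gamma N$ positions is an error. So at most $2\gamma N+1$ check vertices have position at most $N$.

Among the first $N+m+\lfloor\gamma N\rfloor+1$ steps, more than $\gamma N$ select second vertices. One of these steps is not an error, and fewer than $\gamma N$ checks are available at that step. So at most $2\gamma N+1$ check vertices have position above $N+m$.

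At least $m-5\gamma N$ checks are selected. Their set of positions therefore differs from $I=\{N+1,\dots,N+m\}$ in $O(\gamma N)$ places.

A cyclic move without reflection flips disjoint adjacent pairs and then rotates by some $h$, with $|h|\le L/2$. The flips change $I$ in at most four places. The rotation changes $I$ in $2\min(|h|,m)$ places. If both orders are good and $\gamma$ is small, this forces $|h|=O(\gamma N)$.

The rotation changes at most $|h|$ signs. A flip changes a sign only if the two vertices of that site are consecutive. Such a site has no clean check, so there are only $O(\gamma N)$ of them. The move changes $O(\gamma N)$ signs in total.

Reflection also preserves $I$ up to $O(\gamma N)$ places. A reflected move between good orders would thus change all but $O(\gamma N)$ signs. Some check clean in both orders would have all $r$ signs reversed. Since $r$ is odd, its value would change, which is impossible.

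**The signs stay trapped.** Given $S$, the projections of disjoint blocks commute, so each block layer is a product of at most $3N$ single-block projections. Run the corresponding resampling moves from a policy sample $Y_0$, ending at $Y_T$, where $T\le3Nt$.

Every intermediate order has the policy's law and the same terminal set. If $t\le e^{\gamma N/12}$, then (15) shows that all these orders are good with probability $1-o(1)$.

On this event, let $U_j$ be the set of sites where $\xi(Y_j)$ and $\xi(Y_0)$ differ. A check meeting $U_j$ exactly once must be unclean in one of the two orders. By (13),

$$|U_j|\le\beta N\quad\Longrightarrow\quad|U_j|\le10\gamma N.$$

Each move changes $|U_j|$ by $O(\gamma N)$. For small $\gamma$, induction from $U_0=\emptyset$ gives $|U_j|\le10\gamma N$ throughout. Hence, for large $N$,

$$\mathbb E\|\xi(Y_T)-\xi(Y_0)\|^2\le41\gamma N. \tag{17}$$

**The remaining variance.** Write $\sigma_S=\mathbb E[\sigma\mid S]$. The layers are self-adjoint, so (14), (16) and (17) give

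$$\begin{aligned}
\mathbb E\langle\sigma^{(t)}-\sigma_S,\xi\rangle&=\mathbb E\big\langle\sigma(Y_0),\ \xi(Y_T)-\mathbb E[\xi\mid S]\big\rangle\\
&\ge N-\sqrt{2N}\big(\sqrt{41\gamma N}+\sqrt{5m}\big)\ \ge\ 0.8N
\end{aligned}$$

for small $\gamma$. Since $\|\xi\|^2=N$, we obtain $\mathbb E\|\sigma^{(t)}-\sigma_S\|^2\ge0.64N$. The initial order variance of $\sigma$ is at most $2N$, so more than $30\%$ remains.

Finally, the $u_i$ have disjoint supports and $\|u_i\|^2\le2QB$. Therefore

$$\mathbb E\|s^{(t)}-s_S\|^2\ge\frac{0.32N}{QB}.$$

This includes $t=0$, while (1) gives $\mathcal V_{\rm raw}\le\mathbb EL\le3N$. Since $n=\Theta(N)$, the theorem follows for a sufficiently small constant $c$. □
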